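# A Square-Root Improvement of the Memory–Evaluation Trade-off for Lipschitz Monotone Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou and Li proved that a limited memory BFGS projection method converges for every solvable, Lipschitz continuous monotone equation $F(x)=0$ in $\mathbb R^n$. Under the same assumptions, we construct a different limited memory projection method with the same convergence properties and a polylogarithmic complexity bound in each fixed dimension. For a memory parameter $1\le m\le n$, it reaches residual $\varepsilon\le 1/2$ within $(Cn\ell)^{5+\sqrt{n/m}}$ evaluations of $F$. Between evaluations it keeps only the current iterate and $O(mn\ell)$ bits. Here $\ell=\log\max\{L,D,1/\varepsilon\}+\sqrt{n/m}\,\log(2n)$, where $L$ is the Lipschitz constant and $D$ is the initial distance to the solution set. The best earlier polylogarithmic bound known to us at this memory has an exponent of order $n/m$. The result is an oracle bound: computation between evaluations is not charged, nor is a fixed table of subspaces depending only on $n$ and $m$.

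## 1. Introduction

This paper concerns the equation
$$F(x)=0,\tag{1.1}$$
where $F:\mathbb R^n\to\mathbb R^n$ is monotone and Lipschitz continuous:
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad \|F(x)-F(y)\|\le L\|x-y\|,\qquad\forall x,y\in\mathbb R^n.$$
We assume that a solution exists, and write $D$ for the distance from the initial point to the solution set.

Zhou and Li [17] combined the L-BFGS update with the hyperplane projection of Solodov and Svaiter [14]. Their Theorem 3.2 shows that the iterates are Fejér monotone and converge to a solution. It gives no rate.

Later projection methods converge without Lipschitz continuity [8]. With it, they reach $\|F(x)\|\le\varepsilon$ in $O(\varepsilon^{-2})$ evaluations, and converge linearly under an error bound [10]. The anchored extragradient method [16] stores a few vectors and needs $O(LD/\varepsilon)$ evaluations, which is optimal among dimension-free bounds. Faster dimension-dependent rates are available from the ellipsoid method [11] and, under additional smoothness, from quasi-Newton methods [9]. Both store an $n\times n$ matrix.

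Woodworth and Srebro [15] asked how the number of evaluations depends on the memory. Since one real number can encode a whole matrix, memory is measured by the number of bits carried from one evaluation to the next. The computation between evaluations is unrestricted. Lower bounds in this model appear in [2, 12].

The closest earlier work is the recursive cutting-plane method of Blanchard, Zhang and Jaillet [1]. It solves convex feasibility problems and therefore applies to (1.1); see Section 4. With $O(mn\log(1/\varepsilon))$ bits, which is the size of $O(m)$ vectors at working precision, it makes $O\big((Cm\log(1/\varepsilon))^{\lceil n/m\rceil}\big)$ evaluations.

We reduce this exponent from $n/m$ to $O(\sqrt{n/m})$ for (1.1), while keeping the Fejér inequality and the convergence of the whole sequence proved in [17]. The method needs no error bound, differentiability or symmetry, and it needs no knowledge of $L$ or $D$. It retains the projection step of [17] but replaces the L-BFGS direction and the line search.

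Section 2 describes the method. Section 3 proves convergence and the complexity bound, and Section 4 compares the bound with earlier ones. Throughout, $\log=\log_2$. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants.

## 2. Algorithm

We first recall the idea of [1]. The variables are split into blocks of size $q$. A cutting-plane method runs on one block, and each cut is obtained by solving for the remaining blocks recursively. Each of the $n/q$ levels stores a $q\times q$ matrix at full precision.

Our method also nests cutting-plane methods, but the levels share the precision. A matrix needs many digits only when its ellipsoid is thin. For a suitable splitting of a monotone equation, a thin outer ellipsoid forces an error bound for the inner equation. The inner equation can then be solved by proximal steps [13] with a larger regularization parameter, which improves its conditioning. As a result, all the matrices together need only as many bits as one full-precision matrix, up to a constant factor. This allows $q$ to be of order $\sqrt{mn}$ instead of $m$.

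Fix an integer $1\le m\le n$ and put
$$q=\lceil5\sqrt{mn}\,\rceil,\qquad p=\lceil n/q\rceil .$$
Let $N$ be the power of two with $16n\le N<32n$.

For $1\le d\le n$ we use a finite family $\mathcal V_d$ of subspaces of $\mathbb R^d$. If $d\le q+2$, its only member is $\{0\}$. Otherwise it is the family of Lemma 3.2, whose members have codimension $q$ or $q+1$. That lemma also supplies a constant $K_0=(2n)^{O(1)}$. Let $K$ be the least power of two with $K\ge28nK_0$, and put $Q=2^{15}KN^3$.

For $V\in\mathcal V_d$, we identify $V$ and $V^\perp$ with coordinate spaces through fixed orthonormal bases. The components of a vector $g$ in them are $g_V$ and $g_\perp$. We write
$$E(y,Z)=\{y+Zu:\|u\|\le1\}.$$
The symbol $[\cdot]_\delta$ denotes rounding of every entry to a nearest multiple of $\delta$. For a vector, the rounding error is at most $N\delta/32$.

The following procedure looks for $x$ with $\|G(x)\|\le\tau$, where $G:\mathbb R^d\to\mathbb R^d$. Its parameters are powers of two. The numbers $\mu\le\Lambda$ estimate the modulus of strong monotonicity and the Lipschitz constant, and $R$ estimates the norm of the zero.

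**Algorithm 1** ($\mathrm{Solve}(G,\mu,\Lambda,R,\tau)$).

**Step 0:** If $d=0$, evaluate $F$ at the corresponding point of $\mathbb R^n$ (see Remark (i)) and return the only point of $\mathbb R^0$. Otherwise set $a:=0$.

**Step 1:** If $R\le\tau/\Lambda$, evaluate $G(a)$; return $a$ if $\|G(a)\|\le\tau$, and fail if not. If $R>\tau/\Lambda$, set $r:=R/N$ and $H:=\mu r^2$, and begin a fixed enumeration of the pairs
$$(V,s),\qquad V\in\mathcal V_d,\quad s\in\{1,2,4,\dots,\Lambda/\mu\}.$$

**Step 2:** Take the next pair $(V,s)$, and fail if there is none. Set $\rho:=r/(2Ks^2)$. In $V^\perp$, set $y:=0$ and $Z:=2RI$.

**Step 3:** Set $c:=0\in V$, $\lambda:=\Lambda$ and $\Delta:=16NR$.

**Step 4:** If $\lambda\Delta/64<\tau/(Qs^2)$, go to Step 2. Otherwise call $\mathrm{Solve}(G',\lambda,2\Lambda,\Delta,\lambda\Delta/64)$ with
$$G'(\eta)=G(a+y+c+\eta)_V+\lambda\eta,\qquad\eta\in V.\tag{2.1}$$
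If the call fails, or returns $\eta$ with $\|\eta\|>2\Delta$, go to Step 2. Otherwise put
$$\xi=c+\eta,\qquad x=a+y+\xi,\qquad g=G(x),$$
$$\omega=\|Z^Tg_\perp\|,\qquad \sigma=H+2R\|g_V\|+\max\{\langle g_V,\xi\rangle,0\}.$$

**Step 5:** Carry out the first case that applies.

- **(a)** If $\|g\|\le\tau$, return $x$.
- **(b)** If $\omega\ge4n\sigma$, form
$$X=\{v\in E(y,Z):\ \|v\|\le2R,\ \langle g_\perp,v-y\rangle\le\omega/(4n)\}.$$
If $X$ is empty or has width less than $2\rho$ in some direction of $V^\perp$, go to Step 2. Otherwise let $E(y',Z')$, with $Z'$ symmetric positive definite, be the ellipsoid of least volume containing $X$. Set $y:=[y']_{\rho/N^3}$ and $Z:=[(1+2N^{-2})Z']_{\rho/N^3}$, and go to Step 3.
- **(c)** If $\sigma\le2H$, set $a:=[x]_{R/N}$, then halve $R$, and go to Step 1.
- **(d)** If $\lambda>\mu s/Q$, halve $\lambda$ and go to Step 4.
- **(e)** Halve $\Delta$, then set $c:=[\xi]_{\Delta/N}$, and go to Step 4.

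The main method uses Algorithm 1 to find a trial point and then projects as in [14, 17].

**Algorithm 2.**

**Step 0:** Choose $x_0\in\mathbb R^n$ and $m$. Set $k:=0$.

**Step 1:** Put $b=2^k$ and $G(x)=F(x_k+x)+2^{-2b}x$. Call
$$\mathrm{Solve}(G,\ 2^{-2b},\ 2^{b+1},\ 2^{b},\ 2^{-4b}).\tag{2.2}$$
If it returns $x$, put $z_k=x_k+x$.

**Step 2:** If the call succeeded and $\langle F(z_k),x_k-z_k\rangle>0$, set
$$x_{k+1}=x_k-\frac{\langle F(z_k),x_k-z_k\rangle}{\|F(z_k)\|^2}F(z_k).\tag{2.3}$$
Otherwise set $x_{k+1}=x_k$. Increase $k$ by one and go to Step 1.

**Remarks.**

(i) Through (2.1), a point in a nested call determines a point in every enclosing call, and finally a point of $\mathbb R^n$. One evaluation of $F$ there gives the values of all the nested maps. A successful call always returns the point evaluated last. Hence $g$ in Step 4 and $F(z_k)$ in (2.3) are available at once, and no value of $F$ is kept until the next evaluation.

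(ii) We call the work done with one pair $(V,s)$ a *trial*. Going back to Step 2 *abandons* the trial. The number $s$ governs both how thin the ellipsoid may become and how strongly the inner equation is regularized.

(iii) The shallow cut and the rounding in Step 5(b) are standard devices of the ellipsoid method [7].

## 3. Convergence Property

We use the following lemma of Solodov and Svaiter [14].

**Lemma 3.1.** *Let $F$ be monotone, let $\langle F(z_k),x_k-z_k\rangle>0$, and let $x_{k+1}$ be given by (2.3). Then every solution $\bar x$ of (1.1) satisfies*
$$\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|x_{k+1}-x_k\|^2.\tag{3.1}$$

Call a square matrix $M$ *positive* if its symmetric part is positive definite. Let $M_V$ be its compression to $V$, and let $M/V$ be the Schur complement of $M_V$, acting on $V^\perp$. If $M$ is positive, so are $M_V$, $M_V^{-1}$ and $M/V$.

The next lemma splits any positive matrix so that the singular values of $M_V$ dominate those of $M/V$, up to a polynomial factor. Its proof uses pivots of orders one and two, in the spirit of [4].

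**Lemma 3.2.** *There is $K_0=(2n)^{O(1)}$, $K_0\ge1$, with the following property. For $q+3\le d\le n$ there is a family $\mathcal V_d$ of $O(n^3)$ subspaces of $\mathbb R^d$, of codimension $q$ or $q+1$, such that every positive $d\times d$ matrix $M$ satisfies*
$$\|M/V\|\,\|M_V^{-1}\|\le K_0\quad\text{for some }V\in\mathcal V_d.\tag{3.2}$$

*Proof.* Write $u\lesssim v$ for $u\le(2n)^{O(1)}v$.

Let $P=S+A$ be a positive matrix of order between $2$ and $n$, with $S$ symmetric and $A$ skew. Let $(e,f)$ be a uniformly random orthonormal pair. We claim that, with probability at least $11/12$,
$$\|P\|\lesssim\max\big\{\langle Pe,e\rangle,\ (\det P_{\operatorname{span}(e,f)})^{1/2}\big\}.\tag{3.3}$$
In dimension at most $n$, the inner product of a uniform unit vector with a fixed unit vector has modulus below $1/(24\sqrt n)$ with probability at most $1/24$. If $\|S\|\ge\|P\|/2$, apply this to $\langle Pe,e\rangle\ge\|S\|\langle e,v\rangle^2$, where $v$ is a top eigenvector of $S$. Otherwise $\|A\|\ge\|P\|/2$, and
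$$\det P_{\operatorname{span}(e,f)}=\det S_{\operatorname{span}(e,f)}+\langle Ae,f\rangle^2\ge\langle Ae,f\rangle^2.$$
Here $\|Ae\|\ge\|A\|\,|\langle e,v\rangle|$ for a top right singular vector $v$ of $A$. Also $Ae\perp e$, and $f$ is uniform on the unit sphere of $e^\perp$. Two applications of the same estimate give (3.3).

Now fix $M$ and let $e_1,\dots,e_d$ be a uniformly random orthonormal basis. Put
$$V_t=\operatorname{span}(e_1,\dots,e_t),\qquad \pi_t=\frac{\det M_{V_t}}{\det M_{V_{t-1}}}>0,\qquad\gamma_t=\|M/V_t\|,$$
where the empty determinant is $1$. By Schur's formula, $\pi_{t+1}\cdots\pi_{t+j}$ is the principal minor of $M/V_t$ on $e_{t+1},\dots,e_{t+j}$. Thus
$$\pi_{t+1}\cdots\pi_{t+j}\le\gamma_t^{\,j}.\tag{3.4}$$
By Jacobi's formula, $\pi_t^{-1}$ and $(\pi_{t-1}\pi_t)^{-1}$ are the principal minors of $M_{V_t}^{-1}$ on $e_t$ and on $e_{t-1},e_t$.

Put $t_0=d-q-3$. Apply (3.3) six times, each time conditionally on the relevant $V_t$. With probability at least $1/2$, we obtain all of
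$$\gamma_t\lesssim\max\{\pi_{t+1},(\pi_{t+1}\pi_{t+2})^{1/2}\},\qquad t_0\le t\le t_0+3,\tag{3.5}$$
$$\|M_{V_t}^{-1}\|\lesssim\max\{\pi_t^{-1},(\pi_{t-1}\pi_t)^{-1/2}\},\qquad t=t_0+2,\ t_0+3.\tag{3.6}$$
By (3.5), each $t\in\{t_0,t_0+1\}$ has a *type* $i\in\{1,2\}$ such that $\gamma_t^i\lesssim\pi_{t+1}\cdots\pi_{t+i}$. Then (3.4) with $j=i+1,i+2$, together with (3.5) at $t+i$, gives $\gamma_{t+i}\lesssim\gamma_t$. There are two cases.

- One of these $t$ has type 2. Then $\gamma_t^2\lesssim\pi_{t+1}\pi_{t+2}$, and $\pi_{t+1}\le\gamma_t$ gives $\gamma_t\lesssim\pi_{t+2}$. By (3.6), $\|M_{V_{t+2}}^{-1}\|\lesssim1/\gamma_t\lesssim1/\gamma_{t+2}$.
- Both have type 1. Then $\gamma_{t_0+2}\lesssim\gamma_{t_0+1}\lesssim\gamma_{t_0}$, so $\gamma_{t_0+2}\lesssim\min\{\pi_{t_0+1},\pi_{t_0+2}\}$. By (3.6), $\|M_{V_{t_0+2}}^{-1}\|\lesssim1/\gamma_{t_0+2}$.

Hence there is $K_0=(2n)^{O(1)}$, independent of $M$, such that with probability at least $1/2$ one of $V=V_{d-q-1},V_{d-q}$ satisfies $\|M/V\|_F\|M_V^{-1}\|_F\le K_0$. Here $\|\cdot\|_F$ is the Frobenius norm.

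It remains to serve all $M$ at once. Square the last inequality and multiply it by $(\det M_V)^4$. It becomes a polynomial inequality of degree $O(d)$ in the entries of $M$ and of the basis. We use two published facts.

- Sets defined by a fixed Boolean combination of $j$ polynomial inequalities of degree at most $\delta$, with $v$ real parameters, form a class of VC dimension $O(v\log(2j\delta))$ [6].
- For such a class of VC dimension at most $h\ge1$ and any Borel probability measure, some set of $O(h)$ points meets every member of measure at least $1/2$. This is the $\epsilon$-net theorem [3].

Taking the entries of $M$ as the parameters, we obtain $O(d^2\log d)$ bases such that each positive $M$ is served by one of them. Let $\mathcal V_d$ consist of the two subspaces from each basis. ∎

The next lemma carries this splitting over to nonlinear maps. We use the standard fact that a continuous strongly monotone map of $\mathbb R^d$ is a bijection. The set $\Phi$ below is a level set of the dual gap function, which is a section of the Fitzpatrick function [5].

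**Lemma 3.3.** *Let $G:\mathbb R^d\to\mathbb R^d$, $1\le d\le n$, be $\mu$-strongly monotone and $\Lambda$-Lipschitz, where $\Lambda/\mu$ is a power of two. Let $z$ be its zero, let $r>0$ and $H=\mu r^2$, and put*
$$h(x)=\langle G(x),x-z\rangle,\qquad \Phi=\{v:\langle G(x),v-x\rangle\le H\ \ \forall x\}.$$
*Then $z\in\Phi$, and $\|v-z\|\le2r$ for all $v\in\Phi$. Moreover, there are $V\in\mathcal V_d$ and $s\in\{1,2,4,\dots,\Lambda/\mu\}$ with the following properties.*

*(A) The projection of $\Phi$ onto $V^\perp$ has width at least $r/(Ks^2)$ in every direction of $V^\perp$.*

*(B) Whenever $x-x'\in V$,*
$$\|x-x'\|\le\frac{K}{\mu rs}\max\{w(x),w(x')\},$$
*where*
$$w(x)=\max\Big\{H+h(x),\ \max_{v\in\Phi}|\langle G(x),v-z\rangle|,\ r\|G(x)_V\|\Big\}.$$

*Proof.* Replace $G$ by $G(z+r\,\cdot)/(\mu r)$. We may then assume that $z=0$ and $\mu=r=H=1$, and the Lipschitz constant is the original ratio $\kappa=\Lambda/\mu$. Now $h(x)\ge\|x\|^2$ and
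$$\Phi=\{v:\langle G(x),v\rangle\le1+h(x)\ \ \forall x\}.$$
Since $2\|x\|\le1+h(x)$, the set $\Phi$ contains the ball of radius $2/\kappa$ about $0$. For $0\ne v\in\Phi$, choose $x$ with $G(x)=v/\|v\|$. Then $\|x\|\le1$ and $h(x)\le1$, so $\|v\|\le2$.

*A bounded bilinear form.* Let $\mathcal C$ be the closed convex hull of the pairs $(x,G(x))/(1+h(x))$. It is compact and contains $0$, and its first components have norm at most $1/2$. Let $\Gamma$ be the set of its second components. The polar of $\Gamma$ is $\Phi$, so the polar of $\Phi$ is $\Gamma$. Put
$$\mathcal K=\{(u,g)\in\mathcal C:-g\in\Gamma\}.$$
This set is compact, and
$$\frac{(x,G(x))}W\in\mathcal K\quad\text{whenever}\quad W\ge\max\Big\{1+h(x),\ \max_{v\in\Phi}|\langle G(x),v\rangle|\Big\}.\tag{3.7}$$

Define $\beta((u,g),(u',g'))=\langle g,u'\rangle+\langle g',u\rangle$. Monotonicity gives
$$\langle G(x),x'\rangle+\langle G(x'),x\rangle\le h(x)+h(x').$$
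Hence $\beta\le1$ on $\mathcal C\times\mathcal C$.

For $\zeta,\zeta'\in\mathcal K$, choose $\bar\zeta,\bar\zeta'\in\mathcal C$ with the opposite second components. Then $\beta(\zeta+\bar\zeta,\zeta'+\bar\zeta')=0$. Each of the four terms in the expansion is at most $1$, so
$$|\beta|\le3\quad\text{on }\mathcal K\times\mathcal K.\tag{3.8}$$

*A linear model.* As in the construction of an Auerbach basis, choose $(u_i,g_i)\in\mathcal K$, $1\le i\le d$, to maximize $|\det U|$, where $U=[u_1,\dots,u_d]$. By (3.7), $U$ is nonsingular. By Cramer's rule, every $(u,g)\in\mathcal K$ has $u=U\alpha$ with $\|\alpha\|_\infty\le1$.

Put $T=U^T[g_1,\dots,g_d]$. The entries of $T+T^T$ and of $U^Tg+T^T\alpha$ are values of $\beta$ on $\mathcal K\times\mathcal K$. By (3.8),
$$\|T+T^T\|\le3d,\qquad\|U^Tg+T^T\alpha\|\le3\sqrt d.$$
Define
$$S=d\,U^{-T}U^{-1},\qquad A=\tfrac12U^{-T}(T-T^T)U^{-1},\qquad M=S+A.$$
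Since $\|U\|\le\sqrt d/2$, we have $S\succeq I$. Write $\|u\|_S=\langle Su,u\rangle^{1/2}$, so that $\|g\|_{S^{-1}}=\|U^Tg\|/\sqrt d$. From
$$U^T(g-Au)=(U^Tg+T^T\alpha)-\tfrac12(T+T^T)\alpha$$
we get $\|g-Au\|_{S^{-1}}\le3+3d/2$. Also $\|Su\|_{S^{-1}}=\|u\|_S=\sqrt d\,\|\alpha\|\le d$. Therefore
$$\|u\|_S\le d,\qquad\|g-Mu\|_{S^{-1}}\le6d,\qquad\forall(u,g)\in\mathcal K.\tag{3.9}$$

*Choice of the pair.* Property (A) holds for every $V$ when $s=\kappa$, because $\Phi$ contains a ball of radius $2/\kappa$. If $d\le q+2$, take $V=\{0\}$ and $s=\kappa$; then (B) is trivial.

Otherwise take $V$ satisfying (3.2). Since $\|M_V^{-1}\|\le1$, there is a power of two $s\ge1$ with
$$s\le\|M_V^{-1}\|^{-1/2}<2s,$$
and then $\|M/V\|\le4K_0s^2$. We prove (A) and (B) for this $s$. If $s>\kappa$, both remain true after $s$ is replaced by $\kappa$.

For (A), let $e\in V^\perp$ be a unit vector and put $t=\max_{v\in\Phi}|\langle e,v\rangle|>0$. Since $0\in\Phi$, the width in direction $e$ is at least $t$. Both $g=e/t$ and $-g$ lie in $\Gamma$, so $(u,g)\in\mathcal K$ for some $u$.

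The identity $\|f\|_S^2=\langle Mf,f\rangle$ implies $\|f\|_S\le\|Mf\|_{S^{-1}}$ for all $f$. By (3.9),
$$\|M^{-1}g\|\le\|u\|_S+\|M^{-1}(g-Mu)\|_S\le7d.$$
Because $g_V=0$, we have $g=(M/V)(M^{-1}g)_\perp$. Thus $1/t\le28dK_0s^2\le Ks^2$.

For (B), let $x\ne x'$ and put
$$W=\max\{w(x),w(x')\},\qquad u=\frac{x-x'}W\in V,\qquad g=\frac{G(x)-G(x')}W.$$
Then $\|g_V\|\le2$. By (3.7) and (3.9), $\|g-Mu\|_{S^{-1}}\le12d$. The vector $f=M_V^{-T}u/\|u\|\in V$ satisfies
$$\|f\|\le s^{-2},\qquad\|f\|_S^2=\langle M_V^Tf,f\rangle\le s^{-2}.$$
Consequently,
$$\|u\|=\langle f,Mu\rangle=\langle f,g_V\rangle-\langle f,g-Mu\rangle\le\frac2{s^2}+\frac{12d}s\le\frac Ks.\qquad∎$$

The next two lemmas hold for arbitrary maps. They therefore also cover calls whose parameters are wrong.

**Lemma 3.4.** *Throughout a trial, $\|y\|\le3R$, the semi-axes of $E(y,Z)$ lie in $[\rho,3nR]$, and $\|c\|,\|\xi\|\le96NR$. Each update in Step 5(b) produces an ellipsoid that contains $X$ and has at most $e^{-1/(16n)}$ times the previous volume.*

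*Proof.* The initial ellipsoid satisfies the bounds. For an update, choose affine coordinates in which the old ellipsoid is the unit ball and the cut is $u_1\le\alpha=1/(4n)$. With $t=1/(2n)$, the set $X$ lies in the ellipsoid
$$\|u\|^2+t(u_1+1)(u_1-\alpha)\le1.$$
The square of its volume ratio to the unit ball is at most
$$\frac{(1+t\alpha+t^2/4)^n}{1+t}\le e^{-3/(16n)}.$$
The same bound therefore holds for $E(y',Z')$.

By John's theorem [7], shrinking $E(y',Z')$ about its center by the factor $\dim V^\perp$ gives a subset of $X$. Hence $\|y'\|\le2R$ and $\|Z'\|\le2nR$. By the width test, all its semi-axes are at least $\rho$.

Both rounding errors have norm at most $\rho/N^2$. Comparing support functions shows that $E(y,Z)\supseteq E(y',Z')$, and that
$$\|Z^Te\|\le(1+3N^{-2})\|Z'e\|\qquad\forall e.$$
This gives the bounds on $y$ and $Z$. The total volume ratio is at most $\exp(-3/(32n)+3n/N^2)\le e^{-1/(16n)}$.

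Finally, Step 5(e) moves $c$ by at most three times the old $\Delta$ and halves $\Delta$. Thus $\|c\|+6\Delta\le96NR$ is preserved, and $\|\xi\|\le\|c\|+2\Delta$. ∎

**Lemma 3.5.** *Put $\ell_b=b+p\log(2n)$. The call (2.2) ends after at most $(Cn^5\ell_b^4)^p$ evaluations of $F$. Between evaluations it needs at most $Cmn\ell_b$ bits besides $x_k$.*

*Proof.* Consider a chain of nested calls $j=0,\dots,J$, in which each call $j<J$ is waiting in Step 4. Each nesting reduces the dimension by at least $q$, or to zero, so $J\le p$. Let $\bar R_j$ and $R_j$ be the initial and current radii of call $j$. For $j<J$, Steps 3–5 give
$$\Lambda_{j+1}=2\Lambda_j,\qquad \frac{\mu_js_j}Q\le\mu_{j+1}\le\Lambda_j,$$
$$\tau_{j+1}\ge\frac{\tau_j}{Qs_j^2},\qquad\bar R_{j+1}=\frac{64\tau_{j+1}}{\mu_{j+1}}\le16NR_j.$$
The first line implies the key estimate
$$\prod_{j<J}s_j\le(2Q)^p\frac{\Lambda_0}{\mu_0},\qquad\text{and so}\qquad\sum_{j<J}\log s_j=O(\ell_b).\tag{3.10}$$
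Also $\min\{\bar R_j,\tau_j/(2\Lambda_j)\}\le R_j\le\bar R_j$. It follows that $\mu_j,\Lambda_j,\tau_j,\bar R_j,R_j$ are all powers of two whose exponents have modulus $O(\ell_b)$.

*Evaluations.* One call visits Step 1 at most $O(\ell_b)$ times, and each visit leads to $O(n^3\ell_b)$ trials. By Lemma 3.4, a trial contains $O(n^2\log(R/\rho))=O(n^2\ell_b)$ ellipsoids. For each ellipsoid, Step 4 is visited $O(\ell_b)$ times, since $\lambda\Delta$ is halved between visits.

A call therefore makes $O(n^5\ell_b^4)$ recursive calls and at most one evaluation of its own. The depth is at most $p$, which proves the first assertion.

*Memory.* At an evaluation, the last call is in Step 0 or Step 1. By Remark (i), it suffices to keep the following data.

1. The exponents of the scalar parameters, the position in the algorithm and the index of $(V,s)$ in each call. These take $O(p\log(2n\ell_b))=O(n\ell_b)$ bits in total.

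2. The ellipsoids. By Lemma 3.4, each entry of $(y_j,Z_j)$ takes $O(\log(KN)+\log s_j)$ bits, and there are $O(q^2)$ entries. By (3.10), all the ellipsoids together take $O(q^2\ell_b)=O(mn\ell_b)$ bits.

3. The vectors $a_j$ and $c_j$. Step 5(c) moves $a$ by at most $97NR$, so $\|a_j\|\le194N\bar R_j$. Its entries are multiples of $R_j/N$. The vector $c_j$ has norm at most $96NR_j$, and its entries are multiples of $\bar R_{j+1}/N$. Together they take
$$O\Big(n\Big[(J+1)\log N+\sum_{j\le J}\log\frac{\bar R_j}{R_j}+\sum_{j<J}\log\frac{16NR_j}{\bar R_{j+1}}\Big]\Big)$$
bits. The sums telescope, so this is $O(n\ell_b)$.

These data and $x_k$ determine the point of evaluation and all the nested maps. ∎

**Lemma 3.6.** *Suppose that $G$ is $\mu$-strongly monotone and $\Lambda$-Lipschitz, and that its zero $z$ satisfies $\|z\|\le R$. Then Algorithm 1 returns a point $x$ with $\|G(x)\|\le\tau$.*

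*Proof.* We use induction on $d$. The case $d=0$ is trivial. All loops are finite, as in Lemma 3.5, and every returned point passes the residual test. It therefore suffices to exclude failure.

We show that $\|a-z\|\le R$ at every visit to Step 1. This holds initially. Assume it at some visit. If $R\le\tau/\Lambda$, then $\|G(a)\|\le\tau$ and the call succeeds. Otherwise take $\Phi$ and $h$ from Lemma 3.3 with the current $r$, and write $\nu=\|g_V\|$.

*Every trial is sound.* We claim that $E(y,Z)$ always contains $(v-a)_\perp$ for all $v\in\Phi$. This is true at the start of a trial, since $\|v-a\|\le R+2r\le2R$. The inequality $\langle g,v-x\rangle\le H$ gives
$$\langle g_\perp,(v-a)_\perp-y\rangle\le H+\langle g_V,\xi\rangle+2R\nu\le\sigma.$$
Thus $(v-a)_\perp\in X$ in case (b), and Lemma 3.4 proves the claim.

Applying the claim to $z\in\Phi$, we obtain
$$\mu\|x-z\|^2\le h(x)\le\omega+\langle g_V,\xi\rangle+R\nu\le\omega+\sigma-H.\tag{3.11}$$
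In case (c) we have $\omega<4n\sigma$ and $\sigma\le2H$. Hence $\|x-z\|\le\sqrt{10n}\,r\le R/4$. After rounding, the new $a$ is within $R/2$ of $z$, as required.

It remains to prove that the trial with the pair $(V,s)$ of Lemma 3.3, if it is reached, is not abandoned. By (A) and the claim, it is not abandoned in Step 5(b). We must rule out abandonment in Step 4.

*Estimates at undecided points.* Call $x$ *undecided* if none of the cases (a), (b), (c) applies. At such a point, Lemma 3.4 gives
$$\omega<4n\sigma,\qquad\sigma<2(\sigma-H)\le194NR\nu.\tag{3.12}$$
Since $\|g_\perp\|\le\omega/\rho$, it follows that
$$\tau<\|g\|\le(1+97KN^3s^2)\nu\le Qs^2\nu/256.\tag{3.13}$$
For $v\in\Phi$, the claim gives $|\langle g,v-z\rangle|\le2\omega+2r\nu$. Together with (3.11) and (3.12), this yields
$$w(x)\le9n\sigma\le110N^3r\nu.$$
By (B), any two undecided points obtained with the same ellipsoid satisfy
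$$\|x-x'\|\le\frac{Q}{256\,\mu s}\max\{\nu,\nu'\}.\tag{3.14}$$

*The inner loop.* Let $\eta^*$ be the zero of the map $G'$ in (2.1). By induction over the visits to Step 4 that follow one visit to Step 3, we prove:

- (I) $\lambda\Delta/64\ge\tau/(Qs^2)$ and $\|\eta^*\|\le\Delta$.
- (II) If the resulting point $x$ is undecided, then $\|\eta^*\|\le\Delta/4$.

The map $G'$ is $\lambda$-strongly monotone and $2\Lambda$-Lipschitz. Whenever (I) holds, the induction on $d$ shows that the recursive call succeeds, and
$$\|g_V+\lambda\eta\|\le\frac{\lambda\Delta}{64},\qquad\|\eta-\eta^*\|\le\frac\Delta{64},\qquad\nu\le\lambda\Big(\|\eta^*\|+\frac\Delta{32}\Big)\le2\lambda\Delta.\tag{3.15}$$
In particular $\|\eta\|\le2\Delta$, so the trial is not abandoned at that visit.

At the first visit, (I) holds because $\lambda\Delta/64\ge\Lambda R>\tau$ and
$$\|\eta^*\|\le\|G(a+y)\|/\Lambda\le\|a+y-z\|\le4R.$$

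We next derive (II) from (I). Suppose first that case (e) has not yet occurred. Then $\xi=\eta$ and $\Delta\ge256nR$. If $\|\eta^*\|>\Delta/4$, then (3.15) gives
$$\|\xi\|\ge15\Delta/64\ge60nR,\qquad\|g_V+\lambda\xi\|\le\lambda\|\xi\|/15.$$
Hence $\langle g_V,\xi\rangle\le-\nu\|\xi\|/2\le-30nR\nu$. By (3.12), $0<\sigma<4R\nu$. Now (3.11) gives $0\le h(x)\le(16n+1-30n)R\nu<0$, a contradiction.

Suppose instead that case (e) has occurred. Then $\lambda=\mu s/Q$, and the preceding visit ended in case (e). It produced an undecided point $x'=a+y+\xi'$ with radius $2\Delta$, and $\|c-\xi'\|\le\Delta/32$. By (3.14) and (3.15), $\|\xi-\xi'\|\le\Delta/64$. Therefore
$$\|\eta^*\|\le\|\eta^*-\eta\|+\|\xi-\xi'\|+\|\xi'-c\|\le\Delta/16.$$
This proves (II).

Finally, let $x$ be undecided. We verify (I) at the next visit, keeping $\lambda$ and $\Delta$ for the present values. By (3.15) and (3.13), the next tolerance satisfies
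$$\lambda\Delta/128\ge\nu/256>\tau/(Qs^2).$$
In case (d), the new map is $(\lambda/2)$-strongly monotone and takes the value $-\lambda\eta^*/2$ at $\eta^*$. Its zero therefore has norm at most $2\|\eta^*\|\le\Delta$.

In case (e), the new center $c^+$ satisfies $\|\xi-c^+\|\le\Delta/64$. The new map takes the value $g_V+\lambda(\xi-c^+)$ at $\xi-c^+$. By (II) and (3.15), its zero has norm at most
$$2\|\xi-c^+\|+\frac\nu\lambda\le\frac\Delta{32}+\frac\Delta4+\frac\Delta{32}\le\frac\Delta2,$$
which is the new radius. This completes both inductions. ∎

We can now prove the main result.

**Theorem 3.7.** *Suppose that $F$ is monotone and $L$-Lipschitz and that (1.1) has a solution. Let $1\le m\le n$, let $\{x_k\}$ be generated by Algorithm 2, and let $D$ be the distance from $x_0$ to the solution set.*

*(i) Every solution $\bar x$ satisfies (3.1) for all $k$. The sequence $\{x_k\}$ is bounded, $\|x_{k+1}-x_k\|\to0$, and $\{x_k\}$ converges to a solution.*

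*(ii) For $0<\varepsilon\le1/2$, put*
$$\ell=\log\max\{L,D,1/\varepsilon\}+\sqrt{n/m}\,\log(2n).$$
*After at most*
$$(Cn\ell)^{\,5+\sqrt{n/m}}$$
*evaluations of $F$, the current iterate and all later ones satisfy $\|F(x_k)\|\le\varepsilon$. Until then, the algorithm carries only the current iterate and at most $Cmn\ell$ bits from one evaluation to the next.*

*Proof.* Inequality (3.1) follows from Lemma 3.1 when (2.3) is used, and is trivial otherwise. Thus $\{x_k\}$ is bounded, $\|x_{k+1}-x_k\|\to0$, and every $x_k$ is within $D$ of a solution $\bar x$.

Let $b=2^k$ satisfy $2^b\ge\max\{L,D\}$, and write $\mu=2^{-2b}$ and $\tau=2^{-4b}$. The map $G$ in (2.2) is $\mu$-strongly monotone and $2^{b+1}$-Lipschitz. Its zero $z$ satisfies
$$0\le\langle F(x_k+z),x_k+z-\bar x\rangle=-\mu\langle z,x_k+z-\bar x\rangle,$$
so $\|z\|\le D\le2^b$. By Lemma 3.6 the call succeeds. The vector $e=F(z_k)+\mu(z_k-x_k)$ then has norm at most $\tau$. Hence $\|z_k-x_k\|\le D+\tau/\mu$ and
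$$\|F(z_k)\|\le\mu D+2\tau.\tag{3.16}$$

We claim that $\|x_{k+1}-z_k\|\le\tau/\mu$. If (2.3) is used, then $x_{k+1}-z_k$ is the component of $x_k-z_k=(F(z_k)-e)/\mu$ orthogonal to $F(z_k)$, and the claim follows. Otherwise $x_{k+1}=x_k$, and the claim follows from
$$0\ge\langle F(z_k),x_k-z_k\rangle\ge\mu\|x_k-z_k\|^2-\tau\|x_k-z_k\|.$$
Consequently,
$$\|F(x_{k+1})\|\le\mu D+2\tau+L\tau/\mu\le3\cdot2^{-b}.\tag{3.17}$$
So $F(x_k)\to0$, and every accumulation point is a solution. Applying (3.1) to one accumulation point shows that the whole sequence converges to it. This proves (i).

For (ii), let $k_*$ be the first index with $2^{2^{k_*}}\ge\max\{L,D,3/\varepsilon\}$. By (3.17), $\|F(x_k)\|\le\varepsilon$ for all $k>k_*$. We have $k_*+1=O(\ell)$, and $\ell_b=O(\ell)$ for every $k\le k_*$. Lemma 3.5 gives the memory bound. It also bounds the total number of evaluations by
$$(k_*+1)(Cn^5\ell^4)^p\le(C'n\ell)^{5p}$$
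with an absolute constant $C'$. Finally, $5p\le5+5n/q\le5+\sqrt{n/m}$. ∎

The iterate $x_k$ is kept exactly so that (3.1) holds exactly. If $x_0=0$ and bounds for $L$ and $D$ are given, no real vector needs to be stored. One call (2.2), with the least integer $b$ such that $2^b\ge\max\{L,D,3/\varepsilon\}$, then returns a point of residual at most $\varepsilon$ by (3.16). Thus the evaluation and memory bounds of part (ii) also hold in the finite-bit model of [15].

## 4. Comparison of Bounds

We report no numerical experiments, since Algorithm 2 is designed to establish a complexity bound and its constants are large. For a comparison of the bounds, let $L=D=1$ and $B=\log(1/\varepsilon)$, and assume that $B\ge\sqrt n\log(2n)$. Then $\ell=O(B)$.

Cutting-plane methods apply to (1.1) as follows. Put $G(x)=F(x)+\mu(x-x_0)$, with zero $z$ and Lipschitz constant $\Lambda$. Then
$$\langle G(x),x-z\rangle\ge\mu\|G(x)\|^2/\Lambda^2.$$
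If $\|G(x)\|>\tau$, the vector $G(x)$ therefore separates $x$ from the ball of radius $\mu\tau/\Lambda^2$ about $z$. Taking $\mu$ and $\tau$ of order $\varepsilon$ gives the third and fourth rows of Table 1.

**Table 1: Bounds for reaching $\|F(x)\|\le2^{-B}$**

| Method | Memory | Evaluations |
|---|---|---|
| L-BFGS projection [17] | $O(m)$ vectors | no bound given |
| Anchored extragradient [16] | $O(1)$ vectors | $O(2^B)$ |
| Ellipsoid [7, 11] | $O(n^2)$ numbers | $O(n^2B)$ |
| Recursive cutting planes [1] | $O(mnB)$ bits | $O\big((CmB)^{\lceil n/m\rceil}\big)$ |
| This paper | $O(mnB)$ bits | $(CnB)^{5+\sqrt{n/m}}$ |

Since $n\le B^2$, the last two bounds are $B^{\Theta(n/m)}$ and $B^{O(\sqrt{n/m})}$. The new bound is therefore smaller once $n/m$ exceeds an absolute constant, even after allowing for different constants in the memory.

For $m=1$, the memory has the smallest possible order in the finite-bit model. Indeed, the equations $x-x^*=0$ with $\|x^*\|\le1$ require at least $\varepsilon^{-n}$ different outputs, and hence $\Omega(nB)$ bits. At this memory, the bound of [1] falls below $1/\varepsilon$ when $B\ge Cn\log(2n)$. The new bound does so as soon as $B\ge C\sqrt n\log(2n)$.

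## 5. Conclusions

Under the assumptions of the theorem of Zhou and Li, a limited memory projection method can keep Fejér monotonicity and global convergence while using a number of evaluations that is polylogarithmic in $1/\varepsilon$ for fixed $n$. With the bit equivalent of $O(m)$ vectors kept between evaluations, the exponent is $O(\sqrt{n/m})$, compared with the earlier $n/m$. The gain comes from Lemma 3.3, which lets the levels of a nested cutting-plane method share their precision.

The theorem gives no rate for the L-BFGS method itself, and we have not proved that the exponent is optimal. The subspaces of Lemma 3.2 are obtained nonconstructively, and the time and temporary storage used between evaluations are not bounded here. An explicit version that also controls these costs remains to be found.
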